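# Trading Seeds for Information Access in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximin access problem of Fish et al., one places $k$ seeds in a network so as to maximize the smallest probability with which anyone is informed. They showed that the optimum, $\mathrm{OPT}$, is hard to approximate. They also showed that reaching it takes a logarithmic factor more seeds when the transmission probability is $O(1/n)$.

We determine the trade-off between seeds and access on undirected networks, including its leading constant. For $1\le\lambda<2$, a randomized polynomial-time algorithm uses at most $\big((3-\lambda)\ln(1/\mathrm{OPT})+11\big)k$ seeds and informs everyone with probability $\Omega\big(\mathrm{OPT}^{\lambda}/\log^2(8/\mathrm{OPT})\big)$. Lowering the constant $3-\lambda$ is NP-hard. The algorithm rests on a new percolation inequality, which shows that it suffices to inform a small set of sentinel vertices.

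## 1 Introduction

Word of a job opening or a public benefit travels along social ties, and someone with few ties may never hear it. Influence maximization [13] chooses the first recipients, or *seeds*, to inform as many people as possible, regardless of who is missed. Fish, Bashardoust, boyd, Friedler, Scheidegger and Venkatasubramanian [8] proposed *maximin access* as an alternative: choose $k$ seeds to maximize the smallest probability of being informed. Write $\mathrm{OPT}$ for the best possible value.

Their main theorem is negative. If every edge transmits with probability $\alpha<(\sqrt5-1)/2$, the problem is NP-hard to approximate better than $O(\alpha)$. If $\alpha=O(1/n)$, an efficient algorithm needs a factor of order $\ln n$ more seeds to reach $\mathrm{OPT}$. The reduction uses directed graphs, and the second statement requires transmission to become rarer as the network grows.

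Many social ties are mutual, however, and an organization can often afford some extra seeds. How many does it need to come close to $\mathrm{OPT}$ on an undirected network? Must the factor grow with the population?

### 1.1 Our Work

We show that the factor, which we call the *overhead*, need not grow with either $n$ or $k$. For $1\le\lambda<2$, the overhead necessary and sufficient for an efficient algorithm to guarantee access $\mathrm{OPT}^{\lambda+o(1)}$ is
$$(3-\lambda\pm o(1))\ln(1/\mathrm{OPT}),$$
where $o(1)$ refers to $\mathrm{OPT}\to0$. In particular, overhead $2\ln(1/\mathrm{OPT})+11$ gives access $\mathrm{OPT}$ up to a factor $O(\log^2(8/\mathrm{OPT}))$. Overhead $(1-\varepsilon)\ln(1/\mathrm{OPT})$ cannot guarantee any exponent below $2$.

**Limitations.** We do not know whether the squared logarithm in the access guarantee is necessary. When $\mathrm{OPT}\le n^{-\Omega(1)}$, our overhead is no better than the known $O(\log n)$. The constant in the access guarantee is small, and we make no claim about practical performance.

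Our contributions are the following.

- We prove that connections to the seeds through a sparse set of intermediate vertices nearly add up, in every undirected graph (Theorem 3).
- We give an algorithm that attains the trade-off above, for arbitrary edge probabilities (Theorem 8).
- We prove the matching lower bound on undirected graphs with constant $\alpha$ (Theorem 5). A variant holds for every $\alpha\in(0,1)$. It rules out the $\alpha^c$-approximation left open in [8], even with constant overhead.
- We show that directed graphs need overhead polynomial in $1/\mathrm{OPT}$ (Proposition 6).

### 1.2 Related Work

The closest algorithm is the saturation method of Krause et al. [15], which He and Kempe [12] applied to influence problems. Its overhead is logarithmic in the number of constraints, here $n$. We use the same greedy step, after reducing the number of constraints.

Ceccarello et al. [4] use a multiplicative triangle inequality for connection probabilities to cluster uncertain graphs. Combined with a union bound over the seeds, their result gives access about $(\mathrm{OPT}/k)^2$ with $k$ seeds. Bhaskara et al. [3] use the same inequality for adding edges. Becker et al. [2] obtain ratio $1-1/e$ for a relaxation in which access is averaged over a random seed set. Windham et al. [19] study fast heuristics.

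Kozma and Nitzan [14] conjectured that $\Pr(u\leftrightarrow s)\ge\Pr(u\leftrightarrow B)\min_{b\in B}\Pr(b\leftrightarrow s)$, and this was proved in 2026 (see [10]). For sparse $B$, Theorem 3 replaces the probability of reaching $B$ by the truncated expected number of its vertices reached, at a logarithmic cost. We do not use their inequality. Panis and Schapira [16] prove other lower bounds that sum over intermediate vertices, with applications to high-dimensional lattices.

Our use of depth-first search comes from Gladkov [9]. Lemma 1 is a maximal version of an estimate in his proof, and Lemma 2 is his three-point inequality, for sets and with a worse constant. The sentinels are modeled on equilibrium measures and the domination principle in potential theory. The lower bound combines the graph of [8] with the set cover reductions of Feige [6] and Trevisan [18].

## 2 Definitions

Let $G=(V,E)$ be a graph on $n$ vertices, undirected except in Proposition 6. We use the standard equivalent form of the independent cascade model [13]. Each edge $e$ is *open* independently with probability $\alpha_e\in(0,1]$, and a vertex is informed if an open path joins it to a seed. The algorithm allows arbitrary rational $\alpha_e$. The lower bounds use a common value $\alpha$.

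Write $A\leftrightarrow A'$ if an open path, possibly of length zero, joins the sets $A$ and $A'$. Let $C(A)$ be the set of vertices joined to $A$, and let $C^W(A)$ be the corresponding set in $G-W$. We identify a vertex $v$ with $\{v\}$, so $C^W(v)=\emptyset$ for $v\in W$.

**Definition 1 (Access).** For a seed set $S$ and a budget $k$, let
$$p_v(S)=\Pr(v\leftrightarrow S),\qquad \mu_{-\infty}(S)=\min_{v\in V}p_v(S),\qquad \mathrm{OPT}=\max_{|S|\le k}\mu_{-\infty}(S).$$

Each $p_v$ is monotone and submodular in $S$ [13]. We also use Harris's inequality [11]: increasing functions of independent edge states are nonnegatively correlated.

## 3 Sentinels

We want a small set $B$ of *sentinels* such that any seed set serving $B$ serves everyone. The following quantity measures how well $B$ represents a vertex.

**Definition 2 (Exposure).** Given an integer cap $M\ge1$, the exposure of $v$ to $B$ is
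$$\chi_B(v)=\mathbb E\min\{M,|C(v)\cap B|\}.$$

Consider a star with $p^{-2}$ leaves and edge probability $p$. Let $B$ contain every leaf except one, called $u$, and let $M=4/p$. Suppose all sentinels have access at least $p$. Since $u$ reaches $B$ with probability at most $p$, the Kozma–Nitzan inequality promises it only about $p^2$. But when $u$ reaches $B$, it typically reaches about $1/p$ sentinels, so $\chi_B(u)=\Theta(1)$. We will show that $u$ can be credited for all of them.

### 3.1 Depth-first search

Fix a root $u$ and an ordering of the edges. The search visits $u$ and puts it on a stack. If the top vertex has an untested edge to an unvisited vertex, the search tests the first such edge. If that edge is open, the search visits its other endpoint and pushes it. If the top vertex has no such edge, it is popped.

Let $w_1=u,w_2,\dots$ be the vertices of $C(u)$ in the order visited. Put $W_i=\{w_1,\dots,w_i\}$ and $W_0=\emptyset$. *Time $i$* is the moment $w_i$ is visited, and $\mathcal F_i$ is the history until then. Sums over $i$ range over the times that occur. In the search tree, each vertex counts as its own ancestor and descendant. We use two standard facts.

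- **(D1)** Given $\mathcal F_i$, the untested edges are independent, with their original probabilities. All edges of $G-W_{i-1}$ are untested.
- **(D2)** The stack at time $i$ is the tree path from $u$ to $w_i$. The descendants of $w_i$ form the set $C^{W_{i-1}}(w_i)$ and are visited consecutively.

Let $\pi_i(A)=\Pr(u\leftrightarrow A\mid\mathcal F_i)$. Suppose $A\cap W_{i-1}=\emptyset$. A *link* from $A$ at time $i$ is a path, possibly of length zero, that starts in $A$, uses only untested edges, and meets $W_i$ exactly in its last vertex.

A tested edge with an unvisited endpoint is closed, so $u\leftrightarrow A$ if and only if some link is open. A popped vertex has no untested edge to an unvisited vertex, so every link ends on the stack. For $1\le i'\le i$, a link at time $i$ that ends in $W_{i'}$ was already a link at time $i'$. Hence (D1) gives
$$\Pr(\text{some link from $A$ at time $i$ is open and ends in }W_{i'}\mid\mathcal F_i)\le\pi_{i'}(A).\tag{1}$$

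For $0<s\le1$, call $w_i$ an *$(A,s)$-node* if $A\cap W_{i-1}=\emptyset$ and $\pi_i(A)\ge s$. Call it a *top* $(A,s)$-node if no proper ancestor is an $(A,s)$-node. Let $D(A,s)$ be the set of all descendants of $(A,s)$-nodes. It is the disjoint union of the subtrees of the top nodes.

**Lemma 1.** *Let $A,A'\subseteq V$, let $M\ge1$, and let $j$ be the first time with $\pi_j(A)\ge s/2$. If there is no such time, then $D(A,s)$ is empty. Otherwise,*
$$\mathbb E\big[\min\{M,|D(A,s)\cap A'|\}\,\big|\,\mathcal F_j\big]\le\frac2s\,\mathbb E\min\{M,|C(A)\cap A'|\}.$$

*Proof.* Every $(A,s)$-node is visited at time $j$ or later. For each top node $w_i$, define
$$n_i=\min\Big\{M-\sum_{i'<i}n_{i'},\ |C^{W_{i-1}}(w_i)\cap A'|\Big\},$$
and put $n_i=0$ at other times. Then $\sum_i n_i=\min\{M,|D(A,s)\cap A'|\}$.

Let $w_i$ be a top node. The subtrees of earlier top nodes are complete by time $i$. So, given $\mathcal F_i$, the number $n_i$ is an increasing function of the untested edges. Let $E_i$ be the increasing event that some link from $A$ at time $i$ is open and ends outside $W_{j-1}$. We have $\Pr(E_i\mid\mathcal F_i)\ge s/2$. This is immediate if $j=1$, and otherwise follows from (1) and $\pi_{j-1}(A)<s/2$. Harris's inequality gives
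$$\mathbb E[n_i\mathbf 1_{E_i}\mid\mathcal F_i]\ge\frac s2\,\mathbb E[n_i\mid\mathcal F_i].$$

The stack vertices outside $W_{j-1}$ form an open path ending at $w_i$. On $E_i$, all descendants of $w_i$ therefore lie in $C^{W_{j-1}}(A)$. Summing over the top nodes,
$$\sum_i n_i\mathbf 1_{E_i}\le\min\{M,|C^{W_{j-1}}(A)\cap A'|\}.$$
By (D1), and because deleting vertices only shrinks clusters, the expectation of the right side given $\mathcal F_j$ is at most $\mathbb E\min\{M,|C(A)\cap A'|\}$. ∎

**Lemma 2** (cf. Gladkov [9])**.** *For every vertex $u$ and all sets $A,A'$,*
$$\Pr(u\leftrightarrow A,\ u\leftrightarrow A')\le8\sqrt{\Pr(u\leftrightarrow A)\Pr(u\leftrightarrow A')\Pr(A\leftrightarrow A')}.$$

*Proof.* Let $i$ be the first time with $w_i\in A'$. Put $\xi=\pi_i(A)$ if this time occurs and $A\cap W_{i-1}=\emptyset$, and put $\xi=0$ otherwise. Then $\mathbb E\xi$ is the probability that the search reaches both sets, and reaches $A'$ no later than $A$.

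If $\xi\ge s>0$, then $D(A,s)$ meets $A'$. The time $j$ of Lemma 1 occurs with probability at most $2\Pr(u\leftrightarrow A)/s$, because $\pi_j(A)\ge s/2$. Lemma 1 with $M=1$ therefore gives
$$\Pr(\xi\ge s)\le\min\Big\{\Pr(u\leftrightarrow A'),\ \frac{4\Pr(u\leftrightarrow A)\Pr(A\leftrightarrow A')}{s^2}\Big\}.$$
Since $\int_0^\infty\min\{a,b/s^2\}\,ds=2\sqrt{ab}$, the mean $\mathbb E\xi$ is at most half the claimed bound. Exchanging $A$ and $A'$ covers the other order. ∎

### 3.2 Domination

**Theorem 3.** *Let $\ell\ge1$ be an integer, $p=2^{-\ell}$ and $M=4/p$. Let $B,S\subseteq V$, and suppose every $b\in B$ satisfies $\chi_B(b)\le2$ and $p_b(S)\ge p$. Then every vertex $u$ satisfies*
$$p_u(S)\ge10^{-8}\,\frac{p\,\chi_B(u)}{\ell^2}.$$

The idea is as follows. Once a sentinel has been visited, it has no route to $S$ among the unvisited vertices. The search must therefore have met each of its possible routes, and each meeting was a chance to reach $S$. One success may be credited to many sentinels, and we limit this overcounting by assigning a load to each vertex of the search tree.

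*Proof.* Search from $u$. Write $x=p_u(S)$, and let $\mathcal L=\{2p,4p,\dots,1\}$, a set of $\ell$ levels. By Markov's inequality,
$$\Pr(|C(b)\cap B|\ge M)\le 2/M=p/2\qquad(b\in B).\tag{2}$$

**Step 1: activating sentinels.** At each time $i$, consider in a fixed order the sentinels $b$ for which $\pi_i(b)\ge p$ holds for the first time. If the total weight assigned so far is less than $M$, declare $b$ *active* and give it weight $a_b=\pi_i(b)$. Sentinels that never become active have weight zero. Thus $\sum_b a_b\le M+1$, and a visited sentinel is considered no later than its visit. Put
$$\kappa_b=\mathbb E a_b=\Pr(b\text{ is active and visited}),\qquad\kappa=\sum_b\kappa_b.$$

Let $N$ be the number of active visited sentinels. If some visited sentinel is inactive, then $\sum_b a_b\ge M$. So $\min\{M,|C(u)\cap B|\}\le N+\sum_b a_b$, and
$$\chi_B(u)\le2\kappa.\tag{3}$$
We may assume $\kappa>0$. We claim that
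$$\mathbb E\min\{M,N\}\ge\kappa/10.\tag{4}$$

For $b$ activated at time $i$, let $K_b=C^{W_{i-1}}(b)$. Let $I_b$ indicate that $b$ is active and visited and that $|K_b\cap B|<M$. Given the history at activation, this has probability at least $a_b-p/2\ge a_b/2$, by (D1) and (2). Hence $m=\sum_b I_b$ satisfies $m\le N$ and $\mathbb Em\ge\kappa/2$.

To bound $\mathbb Em^2$, suppose $b$ is activated at time $i$, and $b'$ is activated after it, at time $i'\ge i$. Condition on $\mathcal F_{i'}$, on the set $K_b$, and on the states of all edges incident to $K_b$. This determines $I_b$, since $b$ is visited exactly when $K_b$ contains $u$ or has an open edge to $W_{i-1}$. The remaining edges keep their law given $\mathcal F_{i'}$.

If $b'\notin K_b$ is visited, then an open path avoiding $K_b$ joins it to $W_{i-1}\cup\{u\}$. That event depends only on the remaining edges and implies $u\leftrightarrow b'$. Its conditional probability is therefore at most $\pi_{i'}(b')=a_{b'}$. When $I_b=1$, fewer than $M$ sentinels lie in $K_b$, counting $b$ itself. Consequently,
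$$\mathbb Em^2\le2\sum_b\mathbb E\Big[I_b\Big(M+\sum_{b'}a_{b'}\Big)\Big]\le5M\,\mathbb Em.$$
Now (4) follows from $\min\{M,m\}\ge\frac25m-\frac{m^2}{25M}$.

**Step 2: loads.** The *load* of a visited vertex $w$ is
$$Q(w)=\sum_{b\text{ active}}\ \sum_{s\in\mathcal L}s^2\,\mathbf 1[w\in D(b,s)].$$
If $w_i\in D(b,s)$, then $b$ has been considered by time $i$, so $\mathcal F_i$ determines $Q(w_i)$. Call $w$ *light* if $Q(w)\le160\ell$, and *heavy* otherwise. Ancestors of light vertices are light.

Let $H$ be the number of heavy sentinels. Summing the loads of $\min\{M,H\}$ of them gives
$$160\ell\min\{M,H\}\le\sum_{b\text{ active}}\ \sum_{s\in\mathcal L}s^2\min\{M,|D(b,s)\cap B|\}.$$
Fix $b$ and $s$, and let $j$ be the first time with $\pi_j(b)\ge s/2$. Since $s/2\ge p$, the history $\mathcal F_j$ determines whether $b$ is active. The probability that $j$ occurs and $b$ is active is thus at most $2\kappa_b/s$. By Lemma 1 and $\chi_B(b)\le2$, the pair $(b,s)$ contributes at most $s^2(2\kappa_b/s)(4/s)=8\kappa_b$ in expectation. Hence $\mathbb E\min\{M,H\}\le\kappa/20$.

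Call a sentinel *counted* if it is active, visited and light, and the search visits no seed. The number of counted sentinels is at least $\min\{M,N\}-\min\{M,H\}-M\mathbf 1[u\leftrightarrow S]$. By (4),
$$\sum_b\Pr(b\text{ is counted})\ge\kappa/20-Mx.\tag{5}$$

**Step 3: cutting sentinels off.** Say that $b$ is *cut off at time $i$* if $C^{W_{i-1}}(b)$ contains a seed and fewer than $M$ sentinels, while $C^{W_i}(b)$ contains no seed. This happens at most once for each $b$. Define
$$h_i(b)=\Pr(b\text{ is cut off at time }i\mid\mathcal F_i),\qquad\rho_i(b)=\Pr(b\text{ is counted}\mid\mathcal F_i).$$
Let $R_b=\rho_i(b)$ if $b$ is cut off at time $i$, and let $R_b=0$ if it is never cut off.

By (D1), $h_i(b)$ is also the probability of the cut-off event in an independent copy of the open graph, with $W_{i-1}$ and $W_i$ held fixed. Suppose the search visits $b$, so that some $W_i$ contains $b$. Then every copy in which $C(b)$ contains a seed and fewer than $M$ sentinels has a cut-off time. By (2),
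$$\sum_i h_i(b)\ge p_b(S)-p/2\ge p_b(S)/2$$
whenever $b$ is visited. Conditioning the $i$th term on $\mathcal F_i$, we obtain
$$\frac{p_b(S)}2\Pr(b\text{ is counted})\le\mathbb E\sum_i\mathbf 1[b\text{ is counted}]\,h_i(b)=\mathbb E\sum_i\rho_i(b)h_i(b)=\mathbb ER_b.\tag{6}$$

On the event $u\leftrightarrow S$, let $z$ be the first seed visited. Suppose $R_b>0$, with cut-off time $i$. Deleting $w_i$ changes $C^{W_{i-1}}(b)$, so this set contains $w_i$. By (D2) it is the set of descendants of $w_i$. It contains a seed, whereas $W_i$ does not, since $\rho_i(b)>0$. Thus $z$ exists and is a descendant of $w_i$.

All vertices $w_i$ arising in this way are ancestors of $z$. The highest one has fewer than $M$ sentinels among its descendants, and these include every $b$ with $R_b>0$. Therefore
$$\sum_b\Pr(R_b>0)\le Mx.\tag{7}$$

**Step 4: large values of $R_b$.** For $s\in\mathcal L$, let $y_{b,s}$ be the probability that $b$ is active, $z$ exists, and some ancestor of $z$ is a light $(b,s)$-node. In any outcome, each such pair $(b,s)$ contributes $s^2$ to the load of the deepest light ancestor of $z$. Hence
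$$\sum_{b,s}s^2y_{b,s}\le160\ell x.\tag{8}$$
We claim that
$$\Pr(R_b\ge s)\le8\sqrt{p_b(S)\,\kappa_b\,y_{b,s}}.\tag{9}$$

Fix $b$ and $s$. Call $w_i$ an *entry* if it is a light top $(b,s)$-node, $b$ is active, and $W_{i-1}$ contains no seed. This is determined by $\mathcal F_i$, and distinct entries have disjoint subtrees.

Suppose $R_b\ge s$, with cut-off time $i$. Then $b\notin W_{i-1}$. The root is light, since otherwise $\rho_i(b)=0$. Let $w_{i'}$ be the deepest light ancestor of $w_i$. In any continuation of $\mathcal F_i$ in which $b$ is counted, the tree path from $b$ up to $W_i$ is an open link at time $i$. It ends at a light stack vertex, and hence in $W_{i'}$. By (1),
$$s\le\rho_i(b)\le\pi_{i'}(b).$$
So $w_{i'}$ is a light $(b,s)$-node. In particular, $b$ has been considered by time $i$, and it is active because $\rho_i(b)>0$. The top $(b,s)$-node among the ancestors of $w_{i'}$ is thus an entry whose descendants include both $b$ and a seed.

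For an entry $w_i$, let $\beta_i$ and $\sigma_i$ be the probabilities, given $\mathcal F_i$, that its descendants include $b$ and a seed, respectively. By Lemma 2 in $G-W_{i-1}$, they include both with conditional probability at most $8\sqrt{p_b(S)\beta_i\sigma_i}$. Summing over entries, disjointness of their subtrees gives $\mathbb E\sum\beta_i\le\kappa_b$. An entry with a seed among its descendants is an ancestor of $z$, so $\mathbb E\sum\sigma_i\le y_{b,s}$. Cauchy–Schwarz now gives (9).

**Step 5: conclusion.** We have $R_b\le2p\,\mathbf 1[R_b>0]+\sum_{s\in\mathcal L}s\,\mathbf 1[R_b\ge s]$. Divide (6) by $p_b(S)$ and sum over $b$. Using (5), (7), (9) and $p_b(S)\ge p$, and then Cauchy–Schwarz and (8),
$$\frac\kappa{40}-\frac{Mx}2\le2Mx+8\sum_{b,s}\sqrt{\frac{\kappa_b\,s^2y_{b,s}}p}\le2Mx+8\sqrt{\ell\kappa}\sqrt{\frac{160\ell x}p}.$$
With $t=x/(p\kappa)$, this implies $1/40\le10t+102\ell\sqrt t$. So $t\ge(4480\ell)^{-2}$, and (3) completes the proof. ∎

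## 4 Maximin access with extra seeds

We begin with the lower bound. It requires hard set cover instances in which each element lies in far fewer sets than the bound on the set size. The next lemma is Feige's reduction [6] with the constant-size parameters of Trevisan [18]. We include a proof to track both bounds.

We use the following form of the PCP and parallel repetition theorems [1, 17] (see [6]). A *label cover* instance is a biregular bipartite graph on $V_1\cup V_2$ with a map $\phi_{uw}:\Sigma_1\to\Sigma_2$ on each edge. A labeling satisfies $uw$ if $\phi_{uw}$ sends the label of $u$ to that of $w$. There is an absolute constant $c_0$ with the following property. For every fixed $\gamma\in(0,1/2]$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\gamma$ fraction of the edges, even when degrees and alphabet sizes are at most $\gamma^{-c_0}$.

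**Lemma 4.** *Fix $\varepsilon\in(0,1)$ and a sufficiently large integer $\Delta$, and let $f=\lceil(\ln\Delta)^{2c_0+1}\rceil$. Consider set systems whose sets have size at most $\Delta$ and whose elements each lie in between $1$ and $f$ sets. Given such a system and $k_0$, it is NP-hard to distinguish the existence of a cover by $k_0$ sets from the absence of a cover by at most $(1-\varepsilon)k_0\ln\Delta$ sets.*

*Proof.* Put $\delta=\varepsilon/4$ and
$$r=\lceil1/\delta\rceil,\qquad m=\lceil\Delta^{1-\delta}\rceil,\qquad d=\lfloor(1-\delta)(r-1)\ln m\rfloor,\qquad\gamma=\frac\delta{2r^2d^2}.$$
Take a label cover instance with this $\gamma$. Note that $1/\gamma=O(\ln^2\Delta)$.

There are maps $g_\sigma:[m]\to[r]$, for $\sigma\in\Sigma_2$, such that no family of at most $d$ sets $g_\sigma^{-1}(i)$ with distinct indices $\sigma$ covers $[m]$. Indeed, for uniformly random maps, a fixed family misses each point independently with probability at least $(1-1/r)^d\ge m^{\delta-1}$. It therefore covers $[m]$ with probability at most $e^{-m^\delta}$. There are at most $(r|\Sigma_2|+1)^d=e^{O(\ln m\ln\ln m)}$ families, so a union bound applies. The maps have constant size and can be found by exhaustive search.

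A *block* is a tuple $h=(w,u_1,\dots,u_r)$, where $w\in V_2$ and the $u_i$ are neighbors of $w$, not necessarily distinct. The elements are the pairs $(h,j)$ with $j\in[m]$. For $u\in V_1$, $i\in[r]$ and $a\in\Sigma_1$, create the set
$$T(u,i,a)=\{(h,j):u_i=u,\ g_{\phi_{uw}(a)}(j)=i\}.$$
Let $k_0=r|V_1|$. Each set has size at most $m\gamma^{-c_0r}\le\Delta$, and each element lies in at most $r\gamma^{-c_0}\le f$ sets.

If a labeling $a(\cdot)$ satisfies every edge, the $k_0$ sets $T(u,i,a(u))$ form a cover. In particular, an instance with an element in no set can be rejected outright.

Conversely, take a cover by at most $(1-\varepsilon)k_0\ln\Delta$ sets. Let $A(u,i)$ contain the labels $a$ for which $T(u,i,a)$ is used. For a uniformly random block, biregularity gives
$$\mathbb E\sum_i|A(u_i,i)|\le(1-\varepsilon)r\ln\Delta\le(1-\delta)^4r\ln\Delta\le(1-\delta)(d+1).$$
So the sum is at most $d$ for at least a $\delta$ fraction of the blocks. Each such block is covered. By the choice of the maps $g_\sigma$, two labels in lists with different indices $i$ must then project to the same label at $w$.

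Choose $a(u,i)$ uniformly and independently from each list, arbitrarily if the list is empty. For some fixed $i\ne i'$, the labels $a(u_i,i)$ and $a(u_{i'},i')$ of a random block have the same projection with probability at least $\delta/(r^2d^2)=2\gamma$. Label each $u\in V_1$ by $a(u,i)$. Label each $w\in V_2$ by $\phi_{u'w}(a(u',i'))$, for a uniformly random neighbor $u'$. This satisfies at least a $2\gamma$ fraction of the edges in expectation. ∎

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$, and fix constants in one of the following two ways:*

- *(a) $\theta=3$, $1\le\lambda<2$, $\alpha$ sufficiently small, and $q=\alpha$;*
- *(b) $\theta=2$, $1\le\lambda<4/3$, any $\alpha\in(0,1)$, and $q=\alpha^{3t/2}$ for a sufficiently large even integer $t$.*

*On undirected graphs with transmission probability $\alpha$, it is NP-hard to distinguish instances with $\mathrm{OPT}\ge q$ from instances in which every set $S$ of at most $(\theta-\lambda-\varepsilon)k\ln(1/q)$ seeds has $\mu_{-\infty}(S)<q^\lambda$.*

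*Proof.* In case (a), let $t=1$. In both cases $q=\alpha^{\lfloor3t/2\rfloor}$ and $\alpha^{3t}=q^\theta$. Apply Lemma 4 with $\varepsilon/8$ in place of $\varepsilon$ and with $\Delta=\lfloor q^{\lambda-\theta+\varepsilon/2}\rfloor$. By taking disjoint copies, we may assume $k_0\ge f$.

Create a root, a vertex for each set, and a vertex for each element. Join each set to the root and to each of its elements by internally disjoint paths of length $t$, called *strands*. Let $k=k_0+1$.

If there is a cover by $k_0$ sets, seed those sets and the root. Both ends of every strand are within distance $t$ of a seed. Every vertex is then within distance $\lfloor3t/2\rfloor$ of a seed, so $\mathrm{OPT}\ge q$.

Now suppose there is no cover by at most $(1-\varepsilon/8)k_0\ln\Delta$ sets, and let $|S|\le(\theta-\lambda-\varepsilon)k\ln(1/q)$. *Mark* a set or an element if it is a seed or an end of a strand with a seed in its interior. Form a family consisting of:

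- all marked sets;
- for each element that is a seed, one set containing it;
- all sets containing at least $f^2$ marked elements.

The first two groups together have at most $|S|$ sets. At most $|S|$ elements are marked, so the third group has at most $|S|/f$ sets. For small $q$, the size of the family is at most
$$(1+1/f)^2(\theta-\lambda-\varepsilon)k_0\ln(1/q)\le(1-\varepsilon/8)k_0\ln\Delta.$$
Some element $e$ is therefore left uncovered.

A simple path from $e$ to a seed first crosses a whole strand to a set containing $e$. That set is unmarked, so the path crosses a second whole strand. At most $f^3$ choices of these two strands end at the root or at a marked element. In all other cases, the path crosses a third whole strand, and there are at most $f^2\Delta$ choices for the three strands. Hence
$$p_e(S)\le f^3\alpha^{2t}+f^2\Delta\alpha^{3t}\le f^3q^{2\theta/3}+f^2q^{\lambda+\varepsilon/2}<q^\lambda.$$
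The last inequality holds for small $q$, since $\lambda<2\theta/3$ and $f$ is polylogarithmic in $1/q$. ∎

Take $\lambda=5/4$ and $t$ large in part (b). It follows that, for every $\alpha\in(0,1)$ and every constant $c$, an $\alpha^c$-approximation is NP-hard with any constant overhead.

Directed graphs need exponentially more overhead than part (a) requires, because information cannot flow back from elements to sets.

**Proposition 6.** *Fix $1\le\lambda<2$ and a sufficiently small $\alpha$, and let $f=\lceil\alpha^{\lambda-2}\rceil-1$. On directed instances with $\mathrm{OPT}\ge\alpha$, it is NP-hard to find at most $(f-2)k/2$ seeds with $\mu_{-\infty}\ge\alpha^\lambda$.*

*Proof.* For fixed $f\ge3$ and $\varepsilon>0$, set cover with every element in exactly $f$ sets is NP-hard to approximate within $f-1-\varepsilon$ [5]. Use the graph of [8], with arcs from a root to the sets and from each set to its elements. If the smallest cover has size $k_0$, then budget $k=k_0+1\le2k_0$ gives $\mathrm{OPT}\ge\alpha$. We can try all values of $k_0$.

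An element that is neither a seed nor in a seeded set has access at most $f\alpha^2<\alpha^\lambda$. Given seeds as in the statement, replace each seeded element by a set containing it and discard the root. This gives a cover of size at most $(f-2)k_0$. ∎

### 4.1 Maximin algorithms

The algorithm tries guesses $q=1,\frac12,\frac14,\dots$ for $\mathrm{OPT}$. For each guess it uses
$$p=q/4,\qquad M=4/p,\qquad\tau=q^{\lambda-1}.$$
Algorithm 1 finds sentinels that have little exposure to one another, and to which every other vertex has exposure $\Omega(\tau)$. Algorithm 2 then serves the sentinels by the saturation method [15].

**Algorithm 1: Sentinels$(G,q)$**

1. If $q\le1/n$, return $V$. Otherwise set $B\gets\emptyset$.
2. Estimate $\chi_{B\setminus\{v\}}(v)$ to within $\tau/10$, for every $v$.
3. If some $v\notin B$ has estimate below $0.3\tau$, add one such vertex to $B$ and go to line 2.
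4. If some $v\in B$ has estimate above $0.7\tau$, remove one such vertex from $B$ and go to line 2.
5. Return $B$.

**Algorithm 2: Seed$(G,k)$**

For $q=1,\frac12,\frac14,\dots$:

1. Set $B\gets\text{Sentinels}(G,q)$ and $S\gets\emptyset$. Define $g(S)=\sum_{b\in B}\min\{q,p_b(S)\}$. Below, each summand is estimated to within $q/(4n)$.
2. Repeat $\lceil k\ln(6q^{\lambda-3})\rceil$ times: add to $S$ a vertex $v$ maximizing the estimate of $g(S\cup\{v\})$.
3. Let $B'$ be the set of sentinels whose estimated summand is below $q/2$.
4. If $|B'|\le6k$, return $S\cup B'$.

All estimates can be obtained in polynomial time with exponentially small failure probability. Exposures are needed only when $q>1/n$. In that case $M\le16n$ and $\tau\ge1/n$, so sampling open graphs suffices.

For the summands of $g$, we use the theorem of Feng, Fu and Guo [7, Theorem 2] that the connection probability of two vertices in an undirected graph has a fully polynomial randomized approximation scheme. We apply it with relative error $1/(4n)$, after contracting the seeds to one vertex. When $q>1/n$, sampling suffices here as well. From now on we assume that all estimates are accurate.

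### 4.2 Approximation guarantees

**Lemma 7.** *If $q>1/n$, Algorithm 1 stops after at most $5n$ changes to $B$, and its output satisfies*
$$\chi_B(b)\le2\quad(b\in B),\qquad\chi_B(v)\ge\tau/5\quad(v\notin B).$$
*For every guess $q\le\mathrm{OPT}$, its output has size $|B|\le6kq^{\lambda-3}$.*

*Proof.* If $q\le1/n$, the size bound holds because $n\le1/q\le q^{\lambda-3}$. Assume $q>1/n$. Let $\Psi(j)=\sum_{i=0}^{j-1}\min\{M,i\}$, and define
$$\Phi(B)=\frac\tau2|B|-\mathbb E\sum_K\Psi(|K\cap B|),$$
where $K$ ranges over the components of the open graph. Adding $v\notin B$ changes $\Phi$ by $\tau/2-\chi_B(v)$. So every addition or removal made by the algorithm raises $\Phi$ by at least $\tau/10$. Since $\Phi(\emptyset)=0$ and $\Phi\le\tau n/2$, there are at most $5n$ changes.

At termination, $\chi_B(v)\ge\tau/5$ for $v\notin B$, and $\chi_{B\setminus\{b\}}(b)\le\tau$ for $b\in B$. The latter gives $\chi_B(b)\le1+\tau\le2$.

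Suppose $q\le\mathrm{OPT}$, and let $S^*$ be an optimal seed set. Put $L=\lceil2\tau/q\rceil$. Since $q\le\tau\le1$, we have $L\le3\tau/q\le M$. By Markov's inequality, the component of a given sentinel contains at least $L$ other sentinels with probability at most $\tau/L\le q/2$. The components that meet $S^*$ and have at most $L$ sentinels contain at most $kL$ sentinels in total. Hence
$$q|B|\le\sum_{b\in B}p_b(S^*)\le kL+q|B|/2,$$
and $|B|\le2kL/q\le6kq^{\lambda-3}$. ∎

**Theorem 8.** *Fix a rational $\lambda\in[1,2)$. On any undirected instance with $\mathrm{OPT}>0$, with probability at least $1-2^{-n}$, Algorithm 2 stops in polynomial time and returns a set $S$ with*
$$|S|\le\Big((3-\lambda)\ln\frac1{\mathrm{OPT}}+11\Big)k,\qquad\mu_{-\infty}(S)\ge10^{-10}\,\frac{\mathrm{OPT}^\lambda}{\log_2^2(8/\mathrm{OPT})}.$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has this guarantee with a smaller constant in place of $3-\lambda$, even if $11$ and $10^{-10}$ are replaced by other positive constants.*

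*Proof.* We first show that any guess $q\le\mathrm{OPT}$ passes the test in line 4. An optimal seed set has $g(S^*)=q|B|$. Let $d=q|B|-g(S)$ be the current deficit. Since $g$ is monotone and submodular, adding some vertex of $S^*$ lowers $d$ by at least $d/k$. Each estimate of $g$ has error at most $q/4$, so a greedy step leaves deficit at most $(1-1/k)d+q/2$. By Lemma 7, the deficit after line 2 is at most
$$\frac{q|B|}{6q^{\lambda-3}}+\frac{kq}2\le\frac{3kq}2.$$
Each member of $B'$ contributes at least $q/4$ to the deficit, so $|B'|\le6k$.

The algorithm therefore returns at some guess $q>\mathrm{OPT}/2$. Since $\mathrm{OPT}\ge\prod_e\alpha_e$, the numbers of guesses and of greedy steps are polynomial in the input length. The output has size at most
$$k\ln(6q^{\lambda-3})+1+6k\le\big((3-\lambda)\ln(1/\mathrm{OPT})+11\big)k.$$

Whether or not $q\le\mathrm{OPT}$, every sentinel is either a seed of the output or has access at least $q/2-q/(4n)\ge p$. If $B=V$, this proves the access bound. Otherwise, Lemma 7 and Theorem 3 give every remaining vertex access at least
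$$10^{-8}\,\frac{(q/4)(\tau/5)}{\log_2^2(4/q)}\ge10^{-10}\,\frac{\mathrm{OPT}^\lambda}{\log_2^2(8/\mathrm{OPT})}.$$

Finally, suppose an algorithm achieved the constant $3-\lambda-3\varepsilon$. We may assume $0<\varepsilon<\min\{1/3,2-\lambda\}$. For small fixed $\alpha$, on instances with $\mathrm{OPT}\ge\alpha$, it would return at most $(3-\lambda-2\varepsilon)k\ln(1/\alpha)$ seeds with minimum access at least $2\alpha^{\lambda+\varepsilon}$. Sampling distinguishes this from minimum access below $\alpha^{\lambda+\varepsilon}$. We could then decide the problem of Theorem 5(a), with $\lambda+\varepsilon$ in place of $\lambda$, in randomized polynomial time. ∎
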